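# Single-Loop Variance Reduction under Arbitrary Minibatch Distributions: Nearly Optimal Complexity, and its Application to Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-loop method SLEDGE of Oko, Akiyama, Murata and Suzuki finds an $\varepsilon$-stationary point of a nonconvex finite sum in $\tilde O(n/b+\Delta(L+\zeta\sqrt n/b)/\varepsilon^2)$ rounds. Here $\zeta$ is the Hessian-heterogeneity, and each minibatch must be a uniformly random set of size $b$. We remove this hypothesis. For every minibatch distribution, with arbitrary marginals and correlations, we give a single-loop method that uses $O(t_{\rm cov}+\Delta(L+\zeta\Lambda)/\varepsilon^2)$ rounds. The cover time $t_{\rm cov}$ and the geometric quantity $\Lambda$ depend only on the distribution. For every distribution, we prove a lower bound for randomized algorithms that matches up to a squared logarithm. The bound recovers that of SLEDGE for uniform sampling, and can be polynomially smaller than the one given by existing analyses of arbitrary sampling. We also treat unknown distributions, second-order stationary points, the PL condition, and federated learning with local steps.

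## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad n\ge2, \tag{1}$$
with smooth, possibly nonconvex $f_i$, when the optimizer cannot choose which components it sees. The goal is an $\varepsilon$-stationary point, meaning $\|\nabla f(x)\|\le\varepsilon$. Such a point is an $(\varepsilon,\delta)$-second-order stationary point (SOSP) if also $\nabla^2f(x)\succeq-\delta I$.

### 1.1 Variance reduction

SPIDER (Fang et al. 2018), nested SVRG (Zhou, Xu and Gu 2020) and PAGE (Li et al. 2021) reach the rate $\sqrt n/\varepsilon^2$, up to logarithms, by repeatedly computing full gradients. Oko et al. (2022) avoid these refreshes. Their main theorem states that SLEDGE, with uniform minibatches of size $b$, needs
$$\tilde O\Big(\frac{\Delta(\zeta\sqrt n\vee Lb)+n\sigma_c^2/b}{\varepsilon^2}\Big)\ \ \text{(Option I)},\qquad \tilde O\Big(n+\frac{\Delta(\zeta\sqrt n\vee Lb)}{\varepsilon^2}\Big)\ \ \text{(Option II)} \tag{2}$$
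gradients. The method was later published as SILVER (Oko et al. 2024). Peng, Tang and Jia (2026) showed that the factor $\sqrt n$ is necessary even for individually smooth components. So the leading term of (2) is settled, and the remaining restriction is uniform sampling.

Arbitrary sampling was studied by Horváth and Richtárik (2019), and most closely to our setting by Tyurin et al. (2022), who analyze PAGE with a general unbiased minibatch estimator. Let $\omega^2$ be the worst-case variance of that estimator on vectors of norm at most one. Suppose a full gradient is obtained by waiting until all indices have appeared, which takes $t_{\rm cov}$ rounds on average. This analysis then gives at best the coefficient $L+\zeta\omega\sqrt{t_{\rm cov}}$ in front of $\Delta/\varepsilon^2$.

### 1.2 Federated learning

In federated learning, $f_i$ belongs to a client, and the minibatch is the cohort of available clients. Availability is uneven, and clients that share a region or a network tend to appear together. General participation patterns have been analyzed by Gu et al. (2021) and Wang and Ji (2022). Xiang et al. (2026) leave correlated unavailability to future work. Even (2023) and Powell and Lyu (2024) treat the different issue of a single index that is correlated over time. We know of no earlier result that determines the complexity for every cohort distribution.

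### 1.3 Our contributions

We associate a number $\Lambda$ with each minibatch distribution and propose QUILT (QUadrature over Interleaved Levels in Time).

1. QUILT has leading term $\Delta(L+\zeta\Lambda)/\varepsilon^2$ for every distribution (Theorem 1). This contains (2). The leading term is unchanged if the distribution is unknown (Proposition 1).
2. The bound is optimal up to a squared logarithm for each distribution separately (Theorem 2). The same holds with local steps (Theorem 5).
3. We always have $\Lambda=O(\omega\sqrt{t_{\rm cov}})$, and the gain can be $n^{1/4}$ up to logarithms. For symmetric distributions, $\Lambda$ is bounded by a birthday time, up to a logarithm (Proposition 2).
4. QUILT finds SOSPs and converges exponentially under the PL condition (Theorems 3 and 4). Even for uniform sampling, this removes SLEDGE's requirement $b\gtrsim\sqrt n+\zeta^2/\delta^2$ for SOSPs.

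**Table 1.** Rounds needed for an $\varepsilon$-stationary point, omitting logarithms.

| Result | Minibatch distribution | Rounds | Periodic full gradient |
|---|---|---|---|
| SLEDGE, SILVER | uniform | $n/b+\Delta(L+\zeta\sqrt n/b)/\varepsilon^2$ | no |
| PAGE | any | $t_{\rm cov}+\Delta(L+\zeta\omega\sqrt{t_{\rm cov}})/\varepsilon^2$ at best | yes |
| QUILT (Theorem 1) | any | $t_{\rm cov}+\Delta(L+\zeta\Lambda)/\varepsilon^2$ | no |
| Lower bound (Theorem 2) | any | $t_{\rm cov}+\Delta(L+\zeta\Lambda)/\varepsilon^2$ | |

## 2 Preliminaries

The minibatches $I^0,I^1,\dots$ are independent nonempty subsets of $[n]$ with a common law $\mathcal D$. In round $t$, the algorithm names finitely many points. It receives $f_i$ and $\nabla f_i$ at these points for each $i\in I^t$.

Let $p_i=\mathbb P(i\in I^t)$, and assume $p:=\min_ip_i>0$. Let $R_u$ be the union of $u$ independent minibatches. Put $t_{\rm cov}=\mathbb E\min\{u:R_u=[n]\}$, which is $O(p^{-1}\log n)$. A *sweep* computes $\nabla f$ exactly at one point by waiting for every index.

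Assumptions 1–3 hold throughout. The others are invoked where needed. Each follows from its counterpart in Oko et al. (2022).

**Assumption 1 (Gradient Lipschitzness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Bounded gap).** $f(x^0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 3 (Hessian-heterogeneity).** Each $\nabla f_i-\nabla f$ is $\zeta$-Lipschitz, with $\zeta\le2L$.

**Assumption 4 (Initial gradients).** $\|\nabla f_i(x^0)-\nabla f(x^0)\|\le\sigma_c$ for all $i$.

**Assumption 5 (Hessian Lipschitzness).** Each $\nabla^2f_i$ is $\rho$-Lipschitz.

**Assumption 6 (PL condition).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

For stationarity guarantees we take $\varepsilon^2\le L\Delta/2$.

**Definition.** For vectors $h=(h_1,\dots,h_n)$ in a Euclidean space, with mean $\bar h$, let $\operatorname{dist}_h(R)$ be the distance from $\bar h$ to $\operatorname{span}\{h_i:i\in R\}$. Set
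$$\phi(u)=\sup_{h:\ \max_i\|h_i\|\le1}\big(\mathbb E\operatorname{dist}_h(R_u)^2\big)^{1/2},\qquad \Lambda=\sum_{u\ge1}\phi(u),\qquad \bar L=L+12\zeta\Lambda .$$

Section 5 evaluates $\Lambda$ for several distributions.

## 3 Proposed Method: QUILT

For $u\in\{1,2,4,\dots\}$ and $a\in\{u,2u,3u,\dots\}$, the *window* $(u,a)$ consists of rounds $a,\dots,a+u-1$. Its *anchor* $a^-$ is the largest multiple of $2u$ strictly below $a$. The weights $w^u$ are described in Section 3.1.

> **Algorithm 1:** QUILT$(x^0,\eta,T,r)$
>
> **Option I:** Observe $u_0$ preliminary minibatches, with union $R$. Set $g_0=\sum_{i\in R}w_i^{u_0}(R)\nabla f_i(x^0)$.
>
> **Option II:** Set $g_0=\nabla f(x^0)$ by a sweep.
>
> Set $g_u=0$ for $u=1,2,4,\dots$. For $t=0,\dots,T-1$:
>
> 1. For each window $(u,a)$ containing $t$ and each $i\in I^t$, record $h_i^{u,a}=\nabla f_i(x^a)-\nabla f_i(x^{a^-})$.
> 2. For each window $(u,a)$ ending at $t$, let $R=I^a\cup\dots\cup I^t$ and set $g_u=\sum_{i\in R}w_i^u(R)h_i^{u,a}$.
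> 3. Set $v^t=g_0+\sum_{u\ge1}g_u$ and $x^{t+1}=x^t-\eta v^t+\xi^{t+1}$, where $\xi^{t+1}$ is uniform in the ball of radius $r$.

### 3.1 Algorithm Description

As in nested SVRG, $\nabla f(x^t)$ is written as a telescoping sum over time scales. Here all scales share one stream of minibatches and the iterate moves in every round. Each sampled component evaluates $O(\log T)$ gradients per round.

The weights depend jointly on all minibatches in a window, so they can exploit overlaps between minibatches. Lemma 2 constructs them so that, for all fixed vectors $h_i$,
$$\Big(\mathbb E\Big\|\sum_{i\in R_u}w^u_i(R_u)h_i-\bar h\Big\|^2\Big)^{1/2}\le\kappa_u\max_i\|h_i-\bar h\| \tag{3}$$
with $\kappa_u\le3\phi(u)$. This mean-estimation problem was introduced by Chen, Valiant and Valiant (2020).

**Lemma 1.** Let $\mathcal E^t=v^t-\nabla f(x^t)$ and $\varepsilon_0^2=\mathbb E\|g_0-\nabla f(x^0)\|^2$. For any update rule under which $x^t$ is determined before $I^t$ is drawn,
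$$\Big(\sum_{t<T}\mathbb E\|\mathcal E^t\|^2\Big)^{1/2}\le\sqrt T\varepsilon_0+B\Big(\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2\Big)^{1/2},\qquad B:=2\zeta\sum_{u\text{ dyadic}}u\kappa_u .$$
For the weights of Lemma 2, $B\le12\zeta\Lambda$.

**Implementation.** The weights do not depend on the $f_i$. Each weight vector solves a linear system whose matrix comes from one concave maximization per scale. The recorded vectors take $O(nd\log T)$ memory. Our bounds count rounds and gradients, not the arithmetic for the weights.

### 3.2 Convergence guarantee

**Theorem 1.** Let $\mathcal D$ be arbitrary. Take $r=0$, $\eta=1/(4\bar L)$ and $T=\lceil40\Delta/(\eta\varepsilon^2)\rceil$. For Option I, impose Assumption 4 and take $u_0=1+\lfloor30\sigma_c\Lambda/\varepsilon\rfloor$. Then a uniformly chosen iterate among $x^0,\dots,x^{T-1}$ is $\varepsilon$-stationary with probability at least $9/10$. The expected number of rounds is
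$$O\Big(\frac{\sigma_c\Lambda}{\varepsilon}+\frac{\Delta(L+\zeta\Lambda)}{\varepsilon^2}\Big)\ \ \text{(Option I)},\qquad O\Big(t_{\rm cov}+\frac{\Delta(L+\zeta\Lambda)}{\varepsilon^2}\Big)\ \ \text{(Option II)}.$$

With $O(\log(2/\nu))$ times as many rounds, independent repetitions produce an $\varepsilon$-stationary iterate with probability $1-\nu$. Under Option II, each candidate can also be checked by a sweep at the same order of cost.

For uniform minibatches of size $b$, we have $\Lambda=O(\sqrt n/b)$. Multiplying by $O(b\log T)$ gradients per round gives (2). The Option I term becomes $\sqrt n\sigma_c/\varepsilon$, which is at most the Option I bound in (2) by the AM–GM inequality.

**Theorem 2.** There is a universal $c>0$ such that the following holds for every $\mathcal D$. Consider a randomized algorithm that names at most $Q$ points per round, for any finite $Q$ independent of the dimension. Suppose it uses at most
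$$c\Big(t_{\rm cov}+\frac{\Delta}{\varepsilon^2}\Big(L+\frac{\zeta\Lambda}{\log^2(2/p)}\Big)\Big)$$
rounds. Then on some instance satisfying Assumptions 1–3, its output fails to be $\varepsilon$-stationary with probability at least $1/9$.

The hard instances also satisfy the stronger conditions of Oko et al.: each $f_i$ is $L$-smooth, and $\|\nabla^2f_i-\nabla^2f_j\|\le\zeta$. They place no restriction on $\sigma_c$, so the optimality claim concerns Option II.

**Finding second-order stationary points.** A small perturbation suffices, for every minibatch distribution.

**Theorem 3.** Suppose Assumption 5 holds, $\delta\le\zeta$ and $\delta^3\le\rho^2\Delta$. With Option II and the parameters of Appendix B.2, a uniformly chosen iterate is an $(\varepsilon,\delta)$-SOSP with probability at least $9/10$. The expected number of rounds is
$$t_{\rm cov}+\tilde O\Big(\Delta(L+\zeta\Lambda)\Big(\frac1{\varepsilon^2}+\frac{\rho^2}{\delta^4}\Big)\Big).$$

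If $\zeta<\delta\le L$, apply the theorem with $\delta$ in place of $\zeta$. For uniform sampling with $b=1$, the factor $L(\sqrt n+\zeta^2/\delta^2)$ in SLEDGE's second-order theorem becomes $L+(\zeta\vee\delta)\sqrt n$. We do not claim that Theorem 3 is optimal. When indices can be chosen freely, accelerated methods are faster in some regimes (Agarwal et al. 2017; see also Q. Zhou 2026).

**Exponential convergence under the PL condition.** Neither restarts nor knowledge of $\mu$ are needed.

**Theorem 4.** Under Assumption 6, Option II with $r=0$ and $\eta=1/(48\bar L)$ gives $\mathbb Ef(x^T)-f^*\le\varepsilon$, for $\varepsilon\le\Delta/2$, with
$$T=O\Big(\Big(\frac{L+\zeta\Lambda}{\mu}+\frac{\log(2/p)}p\Big)\log\frac\Delta\varepsilon\Big).$$

## 4 Application to Federated Learning

Now each member of the cohort may query its own $f_i$ adaptively during a round. All answers are pooled at the end of the round. We assume exact local gradients.

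Following the local correction used in FLEDGE (Oko et al. 2022), we replace the update of $x^t$ by one extra round. In it, any available client $i$ starts from $x^{t,0}=x^t$ and computes
$$v^{t,k}=v^t+\nabla f_i(x^{t,k})-\nabla f_i(x^t),\qquad x^{t,k+1}=x^{t,k}-\frac\eta Kv^{t,k}\qquad(0\le k<K).$$
It returns $x^{t+1}=x^{t,K}$. The extra rounds do not belong to any window.

### 4.1 Convergence guarantee

**Theorem 5.** For every $\mathcal D$, this method with Option II returns an $\varepsilon$-stationary point with probability at least $9/10$. The expected number of rounds is
$$O\Big(t_{\rm cov}+\frac\Delta{\varepsilon^2}\Big(\frac LK+\zeta+\zeta\Lambda\Big)\Big).$$
Conversely, Theorem 2 holds for algorithms with at most $Q$ adaptive local queries per client and round, once the summand $L$ is replaced by $\zeta$. Thus the upper bound is nearly optimal when $K\ge L/\zeta$.

A server may not know the availability distribution. Learning it costs an additive term independent of the accuracy.

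**Proposition 1.** Suppose that only $n,p,L,\Delta$ and $\varepsilon$ are known. In the model of Section 2, a certified $\varepsilon$-stationary point can be found in an expected
$$O\big(n^2p^{-3}\log^3(2/p)+\Delta(L+\zeta\Lambda)/\varepsilon^2\big)$$
rounds.

## 5 Examples

**Proposition 2.** Let $I,I'$ be independent minibatches.

(a) For every $\mathcal D$, $\Lambda^2\ge\sum_i(1-p_i)/(np_i)^2$.

(b) Suppose $\mathbb P(i,j\in I)\le p_ip_j$ for all $i\ne j$. Then $\Lambda=O(\log(2/p))\big(\sum_i(np_i)^{-2}\big)^{1/2}$. If also $p_i=b/n$ for all $i$, then $\Lambda\le\pi\sqrt{2n}/b$.

(c) Suppose some unbiased linear estimator of $\bar h$ from one minibatch has variance at most $\omega^2$ whenever $\max_i\|h_i\|\le1$. Then $\Lambda=O(\omega\sqrt{t_{\rm cov}})$.

(d) Let $q_i=\mathbb E\big[\mathbb 1\{i\in I\cap I'\}/|I\cap I'|\big]$, with $0/0=0$. Then $\Lambda=O(\log(2/p))\big(\sum_i1/(n^2q_i)\big)^{1/2}$. In particular, if $\mathcal D$ is invariant under a transitive permutation group, then
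$$\Lambda=O\Big(\frac{\log(2/p)}{\sqrt{\mathbb P(I\cap I'\ne\emptyset)}}\Big).$$

**Table 2.** The coefficient of $\zeta\Delta/\varepsilon^2$, omitting logarithms. In the last two rows the clients form an $m\times m$ grid, with $m$ even.

| Minibatch | $\omega\sqrt{t_{\rm cov}}$ | $\Lambda$ |
|---|---|---|
| Uniform, of size $b\le n/2$ | $\sqrt n/b$ | $\sqrt n/b$ |
| One client, drawn with probabilities $p_i$ | $(\sum_i1/(n^2p_ip))^{1/2}$ | $(\sum_i1/(np_i)^2)^{1/2}$ |
| A random row | $n^{1/4}$ | $n^{1/4}$ |
| A random row or column | $n^{1/4}$ | $1$ |

Sampling a row has the same $\phi$ as sampling one of $m$ clients uniformly. For rows or columns, two minibatches meet with probability at least $1/2$, so (d) applies.

In that last case, every one-round estimator still has $\omega^2\ge\phi(1)^2\ge1/8$. To see this, assign two orthonormal vectors to the upper and lower halves of the grid. The two grid distributions therefore have the same marginals and cohort sizes, and comparable one-round variances. Their optimal leading terms nevertheless differ polynomially when $\zeta\asymp L$.

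## 6 Conclusion

For independent minibatches from any distribution, $t_{\rm cov}$ and $\Lambda$ determine the round complexity of (1) up to a factor $O(\log^2(2/p))$. A single-loop method attains this complexity. The logarithmic gap, the optimal cost of learning $\mathcal D$, and the optimal rate for SOSPs remain open.

## Appendix A. Tools

The function $\phi$ is nonincreasing, so $u\phi(u)\le\Lambda$. Approximating $\bar h$ by $\frac1n\sum_{i\in R_u}h_i$ gives $\phi(u)^2\le\mathbb E|R_u^c|/n\le e^{-pu}$.

Put $U=\lceil8p^{-1}\log(12/p)\rceil$. Since $1-e^{-p/4}\ge p/5$, we have $\sum_{k>U/2}e^{-pk/4}\le1/2$. Comparing each dyadic $u$ with the integers in $(u/2,u]$ gives
$$\sum_{u\text{ dyadic}}u\phi(u)\le2\Lambda,\qquad\sum_{u>U\text{ dyadic}}ue^{-pu/4}\le1. \tag{4}$$

### A.1 Construction of the weights

Let $\mathcal C=\{C\succeq0:C_{ii}\le1\}$, the set of Gram matrices of $n$ vectors in a unit ball. Fix $u$. A *rule* assigns to each nonempty $R$ a vector $w(R)\in\mathbb R^n$ supported on $R$. With $z=w(R_u)-\mathbf 1/n$, define
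$$\operatorname{risk}(w)^2=\max_{C\in\mathcal C}\mathbb E\,z^\top Cz.$$

Any rule yields (3) with $\kappa_u=2\operatorname{risk}(w)$. Indeed, add $1-\mathbf 1^\top w$ to the weight of $i_0=\min R$. The error becomes
$$\sum_iz_i(h_i-\bar h)-(\mathbf 1^\top z)(h_{i_0}-\bar h).$$
Both terms have $L^2$ norm at most $\operatorname{risk}(w)\max_i\|h_i-\bar h\|$. For the second term this uses $\mathbf 1\mathbf 1^\top\in\mathcal C$.

For $C\in\mathcal C$, let $w_C(R)$ be the unique minimizer of $z^\top(C+I)z$ over weights supported on $R$. Let $g(C)$ be the expected minimum. Since $(C+I)/2\in\mathcal C$, we have $g(C)\le2\phi(u)^2$. By the envelope theorem, $g$ is differentiable with gradient $G(C)=\mathbb E\,zz^\top$, where $z$ corresponds to $w_C$.

**Lemma 2.** If $C_*$ maximizes $g$ over $\mathcal C$, then $\operatorname{risk}(w_{C_*})\le\sqrt2\,\phi(u)$. Hence (3) holds with $\kappa_u\le3\phi(u)$.

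*Proof.* For every $C\in\mathcal C$, first-order optimality gives $\langle C,G(C_*)\rangle\le\langle C_*,G(C_*)\rangle\le g(C_*)$. ∎

The next lemma uses online gradient ascent, which Brown-Cohen (2021) also applied to this estimation problem.

**Lemma 3.** From $N$ independent copies of $R_u$, one can construct a rule $\hat w$ with
$$\mathbb E\operatorname{risk}(\hat w)^2\le2\Big(\phi(u)+\frac n{2\sqrt N}\Big)^2.$$

*Proof.* Start from $C_1=0$. Let $z_s$ be the vector $z$ given by $w_{C_s}$ on the $s$-th sample. Let $C_{s+1}$ be the Frobenius projection of $C_s+z_sz_s^\top$ onto $\mathcal C$. Set $\hat w=\frac1N\sum_sw_{C_s}$.

Write $b_s=z_s^\top(C_s+I)z_s$. Then $\mathbb Eb_s\le2\phi(u)^2$, and comparison with $w=0$ gives $\|z_s\|^2\le b_s\le2$. For $C\in\mathcal C$ we have $\|C\|_F\le n$, so telescoping $\|C_s-C\|_F^2$ gives
$$\sum_sz_s^\top Cz_s\le\frac{n^2}2+\sum_s\Big(z_s^\top C_sz_s+\frac12\|z_s\|^4\Big)\le\frac{n^2}2+\sum_sb_s.$$
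The martingale sum $Y=\sum_s(G(C_s)-z_sz_s^\top)$ satisfies $\mathbb E\|Y\|_F^2\le\sum_s\mathbb E\|z_s\|^4\le4N\phi(u)^2$. By convexity,
$$N\operatorname{risk}(\hat w)^2\le\max_{C\in\mathcal C}\sum_s\langle C,G(C_s)\rangle\le\frac{n^2}2+\sum_sb_s+n\|Y\|_F.$$
Take expectations. ∎

### A.2 Proof of Proposition 2

(a) Orthonormal $h_i$ give $\phi(u)^2\ge n^{-2}\sum_i(1-p_i)^u$. Now sum, using $\Lambda^2\ge\sum_uu\phi(u)^2$.

(b) Take $w_i=\mathbb 1\{i\in R_u\}/(n\mathbb P(i\in R_u))$. Its covariance matrix $\Sigma$ has nonpositive off-diagonal entries, because $\mathbb P(i,j\notin R_u)\le(1-p_i)^u(1-p_j)^u$. Hence $x^\top\Sigma x\le2\sum_i\Sigma_{ii}x_i^2-|x|^\top\Sigma|x|$, and so $\Sigma\preceq2\operatorname{diag}\Sigma$. It follows that
$$\phi(u)^2\le\frac2{n^2}\sum_i\frac1{e^{up_i}-1}=O\Big(\frac{e^{-pu/2}}{u^2}\sum_i\frac1{(np_i)^2}\Big).$$
Sum the square roots. For equal marginals, use the middle expression and $\int_0^\infty(e^x-1)^{-1/2}dx=\pi$.

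(c) Average the estimator over $u$ rounds, and use the exact mean if $u$ further rounds cover $[n]$. This gives $\phi(2u)^2\le(\omega^2/u)\mathbb P(R_u\ne[n])$. By Markov's inequality and independence, this probability is at most $2^{-\lfloor u/\lceil2t_{\rm cov}\rceil\rfloor}$. Sum over $u$, and use $\phi(1)\le\omega$.

(d) Let $A^2=\sum_i1/(n^2q_i)$. Since $\sum_iq_i\le1$, we have $A\ge1$. For $\|h_i\|\le1$, define
$$k(I,I')=\frac1{|I\cap I'|}\sum_{i\in I\cap I'}\frac{h_i}{nq_i},\qquad k_1(I)=\mathbb E_{I'}k(I,I'),$$
with $k=0$ when the intersection is empty. Then $\mathbb Ek=\bar h$, and Jensen's inequality gives $\mathbb E\|k\|^2\le A^2$. Moreover, $k_1(I)$ lies in the span of $\{h_i:i\in I\}$.

Given independent minibatches $I_1,\dots,I_u,I'_1,\dots,I'_u$, the vector
$$\frac1{u^2}\sum_{a,b}\big[k_1(I_a)+k_1(I'_b)-k(I_a,I'_b)\big]$$
therefore lies in the observed span. After subtracting $\bar h$, each summand is the negative of the degenerate part of $k$ in the decomposition of Hoeffding (1948). It has conditional mean zero given either argument, and second moment at most $A^2$. Distinct summands are thus orthogonal, so $\phi(2u)\le A/u$.

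Sum up to $U$ and bound the tail by $\phi(u)\le e^{-pu/2}$. Under transitivity, $q_i=\mathbb P(I\cap I'\neq\emptyset)/n$. ∎

## Appendix B. Missing Proofs for QUILT

### B.1 Finding first-order stationary points

*Proof of Lemma 1.* For dyadic $u$, let $a_u(t)=u\max\{0,\lfloor(t+1)/u\rfloor-1\}$. When positive, this is the start of the latest window of length $u$ completed by round $t$, and its anchor is $a_{2u}(t)$. Also $a_1(t)=t$, and $a_u(t)=0$ for large $u$. By telescoping, $\mathcal E^t$ is the initial error plus at most one window error per scale.

Fix a scale $u$. We use three facts:

- Each window's output is used in at most $u$ rounds.
- Each interval $(a^-,a]$ has length at most $2u$.
- These intervals cover each time at most twice.

The vectors $h^{u,a}$ are determined before their window begins. By Assumption 3, they differ from their mean by at most $\zeta\|x^a-x^{a^-}\|$. By (3) and Cauchy–Schwarz, the total expected squared error at scale $u$ is at most
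$$u\kappa_u^2\zeta^2\sum_{a<T}\mathbb E\|x^a-x^{a^-}\|^2\le4u^2\kappa_u^2\zeta^2\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2.$$
Add the scales by Minkowski's inequality. The bound on $B$ follows from (4). ∎

*Proof of Theorem 1.* For $\eta\le1/(2L)$ and any $v$, smoothness gives
$$f(x-\eta v)\le f(x)-\frac\eta2\|\nabla f(x)\|^2-\frac\eta4\|v\|^2+\frac\eta2\|v-\nabla f(x)\|^2. \tag{5}$$
Apply this to $\hat v^t=v^t-\xi^{t+1}/\eta$. The last term is at most $\eta\|\mathcal E^t\|^2+r^2/\eta$. If $\eta B\le1/4$, Lemma 1 gives
$$\sum_{t<T}\mathbb E\|\mathcal E^t\|^2\le2T\varepsilon_0^2+\frac18\sum_{t<T}\mathbb E\|\hat v^t\|^2.$$
Summing (5) yields
$$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla f(x^t)\|^2+\frac14\|\hat v^t\|^2\Big]\le\frac{2\Delta}{\eta T}+4\varepsilon_0^2+\frac{2r^2}{\eta^2}. \tag{6}$$
Option II has $\varepsilon_0=0$. Option I has $\varepsilon_0\le3\sigma_c\Lambda/u_0\le\varepsilon/10$. In both cases the right side is below $\varepsilon^2/10$, and Markov's inequality finishes the proof. ∎

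*Proof of Proposition 1.* For each dyadic $u\le U$, apply Lemma 3 with $N=n^2U^2$. This takes at most $2n^2U^3$ rounds in total. For $u>U$, use the rule $w_i=\mathbb 1\{i\in R\}/n$, whose risk is at most $e^{-pu/2}$. By (4), the resulting random $B$ satisfies $\mathbb EB=O(\zeta(\Lambda+1))$.

Condition on these rules. Run Option II with $r=0$, $\eta_k=2^{-k}/L$ and $T_k=\lceil40\Delta/(\eta_k\varepsilon^2)\rceil$ for successive $k$. Check each output by a sweep and stop at the first success. Start at the least $k\ge1$ with $T_k\ge n/p$.

Since $t_{\rm cov}\le n/p$, attempt $k$ has expected cost $O(T_k)$. Once $\eta_kB\le1/4$, each attempt succeeds with probability at least $9/10$ by (6), while $T_k$ at most doubles. The expected cost is therefore $O(n/p+\Delta(L+B)/\varepsilon^2)$. Average over the rules and use $\zeta\le2L$. ∎

### B.2 Finding second-order stationary points

For $\chi\ge2$, set
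$$\eta=\frac1{240\chi\bar L},\quad M=\Big\lceil\frac{4\chi}{\eta\delta}\Big\rceil+1,\quad D=\frac1{40\rho\eta M},\quad\bar\varepsilon=\min\Big\{\varepsilon,\frac D{\eta M}\Big\},\quad r=\frac{\eta\bar\varepsilon}{50}.$$
Choose $\chi$ so that $e^\chi>\max\{M,40\sqrt dD/r\}$. The right side is polynomial in $\chi$ and the problem parameters, so a logarithmic $\chi$ suffices. Note that $\rho D\le\delta/2$.

Let $T$ be the least multiple of $M$ with $T\ge2500\Delta/(\eta\bar\varepsilon^2)$. Divide the steps into phases of length $M$. Call a phase *quiet* if its path length is at most $D$.

**Lemma 4.** Condition on the history up to the start $x^\tau$ of a phase. If $\lambda_{\min}(\nabla^2f(x^\tau))=-\gamma\le-\delta/2$, the phase is non-quiet with probability at least $1/3$.

*Proof.* We use the two-run coupling of Jin et al. (2017). Let $H=\nabla^2f(x^\tau)$, and let $\mathsf n$ be a unit eigenvector for $-\gamma$. Define a run $\tilde x$ by reflecting $\xi^{\tau+1}$ across $\mathsf n^\perp$ and keeping all other randomness. The two runs have the same conditional law and use the same weights.

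Put $y^t=x^t-\tilde x^t$. Then $y^t=0$ for $t\le\tau$, and $y^{\tau+1}=\alpha\mathsf n$ with $\alpha=2\langle\xi^{\tau+1},\mathsf n\rangle$. A coordinate of the noise has density at most $\sqrt d/r$. Hence $|\alpha|\ge r/(10\sqrt d)$ with probability at least $9/10$. Now condition also on $I^\tau$ and $\xi^{\tau+1}$.

*Pathwise bounds.* For $t>\tau$, write $y^{t+1}=Ay^t-\eta z^t$, where $A=I-\eta H$ and
$$z^t=\big[\nabla f(x^t)-\nabla f(\tilde x^t)-Hy^t\big]+\big[\mathcal E^t-\tilde{\mathcal E}^t\big].$$
Let $\lambda=\|A\|=1+\eta\gamma$ and $N=\lceil2\chi/(\eta\gamma)\rceil\le M-1$. Then $\lambda^N\ge e^\chi$.

Set $\theta_t=\lambda^{-(t-\tau-1)}$ if both runs have path length at most $D$ between times $\tau$ and $t$, and $\theta_t=0$ otherwise. This sequence is nonincreasing, and $\theta_t$ is determined before $I^t$. Define
$$Z=\eta\sum_{t=\tau+1}^{\tau+N}\theta_t\|z^t\|,\qquad W=|\alpha|+Z.$$
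For $\tau<t\le\tau+N+1$, unrolling the recursion gives
$$\theta_t\|y^t\|\le W,\qquad\text{and}\qquad\theta_t\|y^t\|\ge|\alpha|-Z\ \text{ if }\theta_t>0. \tag{7}$$
Diagonalizing $H$ shows that $\|A^j-A^{j-1}\|\le\eta\gamma\lambda^{j-1}+1/j$. Therefore
$$1+\sum_{j=1}^N\lambda^{-j}\|A^j-A^{j-1}\|\le2+\eta\gamma N+\log N\le5\chi.$$
Taking differences in the unrolled recursion gives
$$\sum_{t=\tau+1}^{\tau+N+1}\theta_t\|y^t-y^{t-1}\|\le5\chi W. \tag{8}$$

*Bounding $Z$.* By (7), the first bracket of $z^t$ contributes at most $\eta N\rho DW\le W/40$ to $Z$.

For the second bracket, only windows with $\tau<a\le\tau+N$ matter. By linearity, each contributes its estimation error on the vectors $h^{u,a}-\tilde h^{u,a}$.

Write $\nabla(f_i-f)(x^a)-\nabla(f_i-f)(\tilde x^a)=G_i^ay^a$, where $G_i^a$ is the Hessian of $f_i-f$ averaged over the segment. We have
$$G_i^ay^a-G_i^{a^-}y^{a^-}=G_i^a(y^a-y^{a^-})+(G_i^a-G_i^{a^-})y^{a^-}.$$
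By Assumptions 3 and 5, the vectors $h^{u,a}-\tilde h^{u,a}$ therefore differ from their mean by at most
$$V_{u,a}=\zeta\|y^a-y^{a^-}\|+\rho\big(\|x^a-x^{a^-}\|+\|\tilde x^a-\tilde x^{a^-}\|\big)\|y^{a^-}\|.$$
The last term vanishes unless $a^->\tau$. The intervals $(a^-,a]$ cover each time at most twice, so (7) and (8) give
$$\sum_a\theta_aV_{u,a}\le(10\chi\zeta+4\rho D)W\le11\chi\zeta W.$$
Each window is used in at most $u$ rounds, all with $\theta_t\le\theta_a$. Apply (3) conditionally at the start of each window. The second bracket then contributes at most
$$11\eta\chi\zeta\sum_uu\kappa_u\,\mathbb EW\le6\eta\chi B\,\mathbb EW\le\mathbb EW/40$$
to $\mathbb EZ$. Since $Z$ is bounded, $\mathbb EZ\le\mathbb EW/20$ implies $\mathbb EZ\le|\alpha|/19$. Thus $Z<|\alpha|/2$ except with probability $2/19$.

*Conclusion.* Suppose both runs are quiet, $Z<|\alpha|/2$ and $|\alpha|\ge r/(10\sqrt d)$. Then (7) gives $\|y^{\tau+N+1}\|\ge e^\chi r/(20\sqrt d)>2D$, a contradiction. So both runs are quiet with probability at most $1/10+2/19<1/3$. They have the same law, which proves the lemma. ∎

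*Proof of Theorem 3.* The right side of (6) is at most $\bar\varepsilon^2/625$. A non-quiet phase has $\sum_t\|\hat v^t\|^2\ge D^2/(\eta^2M)\ge M\bar\varepsilon^2$. Hence the expected fraction of non-quiet phases is at most $4/625$. By Lemma 4, the expected fraction that start with $\lambda_{\min}\le-\delta/2$ is at most $12/625$.

With probability at least $1-17/625$, a random iterate therefore has gradient norm at most $\varepsilon$ and lies in a quiet phase that starts with $\lambda_{\min}>-\delta/2$. Since $\rho D\le\delta/2$, it is an SOSP.

Finally, $\bar\varepsilon^{-2}=\tilde O(\varepsilon^{-2}+\rho^2\delta^{-4})$, and $M=\tilde O(\bar L/\delta)\le\tilde O(\bar L\Delta\rho^2\delta^{-4})$. ∎

### B.3 Convergence under the PL condition

*Proof of Theorem 4.* Let $\alpha=\min\{\eta\mu,1/(4U)\}$. Repeat the proof of Lemma 1 with weight $(1-\alpha)^{-t-1}$ on round $t$. An output of scale $u$ used in round $t$ involves only steps from the preceding $4u$ rounds. So the weighted inequality holds with
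$$B_\alpha=2\zeta\sum_uu\kappa_u(1-\alpha)^{-2u}\le6\zeta\sum_uu\phi(u)e^{u/U}\le6\zeta(2e\Lambda+1)\le12\bar L,$$
where the sums are over dyadic $u$ and we used (4).

By (5) and the PL condition,
$$f(x^{t+1})-f^*\le(1-\alpha)(f(x^t)-f^*)-\frac\eta4\|v^t\|^2+\frac\eta2\|\mathcal E^t\|^2.$$
Take the weighted sum of expectations. Since $\eta B_\alpha\le1/4$, the negative terms absorb the errors. This gives $\mathbb Ef(x^T)-f^*\le(1-\alpha)^T\Delta$. ∎

## Appendix C. Missing Proof for Federated Learning

We prove the upper bound in Theorem 5. Take $\eta^{-1}=4(L/K+\zeta+12\zeta\Lambda)$, and put $V_t=\frac1K\sum_{k<K}\|v^{t,k}\|^2$. For $k\le K$ we have $\|x^{t,k}-x^t\|^2\le\eta^2V_t$. Consequently,
$$\|v^{t,k}-\nabla f(x^{t,k})\|^2\le2\|\mathcal E^t\|^2+2\zeta^2\eta^2V_t.$$
Sum (5) with step size $\eta/K$, and apply Lemma 1 with $\varepsilon_0=0$:
$$\frac\eta{2K}\sum_{t,k}\mathbb E\|\nabla f(x^{t,k})\|^2\le\Delta-\eta\Big(\frac14-\eta^2B^2-\eta^2\zeta^2\Big)\sum_t\mathbb EV_t\le\Delta.$$
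Take $T=\lceil20\Delta/(\eta\varepsilon^2)\rceil$ and return a uniformly chosen $x^{t,k}$. ∎

## Appendix D. Lower bound

We use a randomly rotated chain, as in Carmon et al. (2020), with the radial map and threshold gates of Peng, Tang and Jia (2026). Their sign tables are replaced by a family of vectors adapted to $\mathcal D$.

### D.1 A hard family of vectors

**Lemma 5.** There is a universal $C$ such that either $\Lambda\le C\log^2(2/p)$, or there are an integer $v\ge1$ and vectors $\|h_i\|\le1$, with $\beta=\|\bar h\|$, satisfying
$$\mathbb P\big(\operatorname{dist}_h(R_v)\ge\beta/5\big)\ge\frac14,\qquad v\beta\ge\frac{\Lambda}{C\log^2(2/p)}. \tag{9}$$

*Proof.* Let $m_h(u)$ be the largest $s$ with $\mathbb P(\operatorname{dist}_h(R_u)\ge s)\ge1/2$. Let $\mathsf M=\sup_{h,u}u\,m_h(u)$, over families in the unit ball. It is finite because $m_h(u)\le\sqrt2\phi(u)$. Distances decrease as sets grow, so independence gives
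$$\mathbb P\big(\operatorname{dist}_h(R_{ku})>m_h(u)\big)\le2^{-k}. \tag{10}$$
Take $k=\lceil2\log_2U\rceil$. For $u\ge k$, this gives $\phi(u)\le2k\mathsf M/u+1/U$. Summing up to $U$ and bounding the tail,
$$\Lambda\le k+2k\mathsf M(1+\log U)+2=O\big((1+\mathsf M)\log^2(2/p)\big).$$
If $\mathsf M\le4$, the first alternative holds.

Otherwise choose $h$ and a maximizer $u_*$ of $u\,m_h(u)$ such that $u_*m\ge\mathsf M/2$, where $m=m_h(u_*)$. Since $m\le1$, we have $u_*\ge3$. Put $v=\lfloor u_*/3\rfloor\ge u_*/5$. Maximality gives $m_h(v)\le5m$.

Take $R_{2v}\subseteq R_{3v}$ from the same sequence of minibatches. By (10), with probability at least $1/2-1/4$ we have both
$$\operatorname{dist}_h(R_{2v})\le5m\qquad\text{and}\qquad\operatorname{dist}_h(R_{3v})\ge m.$$
Fix a value $R'$ of $R_{2v}$ under which this event has conditional probability at least $1/4$. Project all the $h_i$ onto the orthogonal complement of $\operatorname{span}\{h_i:i\in R'\}$.

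The new distance function is $R\mapsto\operatorname{dist}_h(R'\cup R)$. The new mean has norm $\beta=\operatorname{dist}_h(R')\in[m,5m]$. This proves (9), with $v\beta\ge\mathsf M/10$. ∎

### D.2 Proof of Theorem 2

It suffices to prove each of the three terms separately. Take $x^0=0$, and let $N$ be the number of rounds.

**The cover time.** On $\mathbb R$, let $f_i(x)=Lx^2/2+a_ix$ with $a=\pm2\varepsilon\mathbf 1+\Gamma\xi$. The sign is uniform, and $\xi$ is standard Gaussian on $\mathbf 1^\perp$. The gap is $2\varepsilon^2/L\le\Delta$, and the two signs have disjoint sets of $\varepsilon$-stationary points.

Every proper subvector of $\xi$ has nonsingular covariance. As $\Gamma\to\infty$, the two laws of any proper subvector of $a$ therefore have total variation distance tending to zero.

If $N<\frac34t_{\rm cov}$, then $\mathbb P(R_N\ne[n])\ge1/4$. Otherwise, independent blocks of $N$ rounds would give $t_{\rm cov}\le4N/3$. For large $\Gamma$, the failure probability is thus at least $1/9$.

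**The chain.** Let $\|h_i\|\le1$ and $\beta=\|\bar h\|>0$, where we may assume $h_i\in\mathbb R^n$. Let $O_1,\dots,O_J:\mathbb R^n\to\mathbb R^{d'}$ be independent uniformly random isometries. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0.99]$ and $1$ on $[0.995,\infty)$.

For $x=(x_1,\dots,x_J)\in(\mathbb R^{d'})^J$, put
$$\varrho(x_j)=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad s_j=\frac{\langle O_j\bar h,\varrho(x_j)\rangle}\beta,\qquad\psi_1=1,\qquad\psi_{j+1}=\Psi(s_j).$$
With $\lambda=10^{-5}$, define
$$F_i(x)=\frac\lambda2\|x\|^2-\sum_{j=1}^J\psi_j\Big(1+\frac{\langle O_jh_i,\varrho(x_j)\rangle}\beta\Big).$$
The average is $F=\frac\lambda2\|x\|^2-\sum_j\psi_j(1+s_j)$, so $F(0)-\inf F\le2J$. The map $\varrho$ and its first two derivatives have universal bounds, and $\nabla^2F_i$ is block tridiagonal. Hence $\|\nabla^2F_i\|\le C_0/\beta$ for a universal $C_0$.

We claim that for a universal $c_0>0$,
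$$s_J\le0.99\quad\Longrightarrow\quad\|\nabla F(x)\|\ge c_0. \tag{11}$$
Take the first $j$ with $s_j<0.995$. Then $\psi_j=1$, so
$$\nabla_{x_j}F=\lambda x_j-c'\nabla s_j\qquad\text{for some }c'\in[1,1+2\sup\Psi'].$$
This expression can vanish only at $x_j=tO_j\bar h/\beta$ with $\lambda t(1+t^2)^{3/2}=c'$. That forces $t>10$, and hence $s_j>0.995$.

The norm of the expression tends to infinity with $\|x_j\|$. It depends only on $c'$ and on the position of $x_j$ in a plane containing $O_j\bar h$. Compactness in this plane proves (11), with $c_0$ independent of the dimension.

Given a smoothness level $H>0$, rescale:
$$f_i(x)=\frac{2\varepsilon\ell}{c_0}F_i(x/\ell),\qquad\ell=\frac{2C_0\varepsilon}{c_0\beta H},\qquad J=\Big\lfloor\frac{c_0^2\beta H\Delta}{8C_0\varepsilon^2}\Big\rfloor.$$
Each $f_i$ is $H$-smooth, the gap is at most $\Delta$, and (11) becomes $\|\nabla f\|\ge2\varepsilon$.

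**Progress along the chain.** Number the rounds from $1$ and set $t_0=0$. Let $t_j$ be the first $t>t_{j-1}$ with
$$\operatorname{dist}_h(I^{t_{j-1}+1}\cup\dots\cup I^t)<\beta/5.$$
Call $(t_{j-1},t_j]$ epoch $j$. Condition on all minibatches and on the algorithm's random choices, and suppose $N<t_J$. Treat the output as a query in round $N+1$.

Run the algorithm against a truncated oracle which, during epoch $j$, omits the summands of $F_i$ with index above $j$. A query in that epoch is then a function of $O_1,\dots,O_{j-1}$ and of the restriction of $O_j$ to a subspace $E$. Here $E$ is spanned by the $h_i$ seen in earlier rounds of the epoch.

By the definition of $t_j$, the projection of $\bar h/\beta$ onto $E$ has norm at most $\sqrt{24/25}<0.98$. The image under $O_j$ of the remaining part is conditionally uniform on a sphere of radius at most $1$, in a space of dimension at least $d'-n$. The same is true of $O_k\bar h/\beta$ for $k>j$. By Chebyshev's inequality, at this query,
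$$\mathbb P(s_k>0.99)\le\frac{10^4}{d'-n}\qquad\text{for each }k\ge j.$$

Take $d'$ large and use a union bound over the at most $(NQ+1)J$ events. With probability at least $0.99$, none occurs. In that case all omitted summands and their gradients vanish at every query, so the true and truncated runs coincide. By (11), the output is not $\varepsilon$-stationary.

**The term $L\Delta/\varepsilon^2$.** Take all $h_i$ equal to one unit vector, and $H=L$. The components coincide, and $t_J=J$. This gives the bound when $J\ge1$. When $J=0$, the term is $O(1)=O(t_{\rm cov})$.

**The term involving $\Lambda$.** If $\zeta=0$, or in the first alternative of Lemma 5, this term is dominated by the preceding one. Otherwise use the family in (9), with $H=\zeta/2\le L$. Pairwise Hessian differences are then at most $\zeta$.

Suppose $J\ge1$. Each epoch lasts more than $v$ rounds with probability at least $1/4$. The fraction of such epochs lies in $[0,1]$ and has mean at least $1/4$. It therefore exceeds $1/8$ with probability at least $1/7$. An algorithm with $N\le Jv/8$ thus fails with probability at least $0.99/7>1/9$. By (9),
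$$Jv=\Omega\Big(\frac{v\beta\zeta\Delta}{\varepsilon^2}\Big)=\Omega\Big(\frac{\zeta\Lambda\Delta}{\varepsilon^2\log^2(2/p)}\Big).$$

If $J=0$, the desired term is $O(v)$. Since (9) implies $\mathbb P(R_v\ne[n])\ge1/4$, we have $v\le4t_{\rm cov}$, and the cover-time bound applies.

In each case, averaging over the random instance gives a fixed instance with the stated failure probability. ∎

### D.3 The lower bound in Theorem 5

The cover-time argument is unchanged. In both chain constructions, take $H=\zeta/2$ and replace $h_i$ by
$$h_i'=\frac1{\sqrt2}\big(h_i,\ \mathbf e_i-\mathbf 1/n\big),$$
where $\mathbf e_i$ is the $i$-th coordinate vector. This divides $\beta$ by $\sqrt2$ and does not decrease the ratio $\operatorname{dist}_h(R)/\beta$. The squared cosine between $h_i'$ and the new mean is at most $1/(2-1/n)\le2/3$. So every singleton has distance at least $\beta/5$, with $\beta$ now denoting the new norm.

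Define epochs using the new family, and assign blocks $2j-1$ and $2j$ to epoch $j$.

- In rounds of the epoch before $t_j$, truncate the oracle after block $2j-1$. A local query depends only on $O_1,\dots,O_{2j-2}$ and on $O_{2j-1}h_i'$ for indices seen in the epoch, including the current round. This set still has distance at least $\beta/5$.
- In round $t_j$, truncate after block $2j$. A query of client $i$ depends only on $O_1,\dots,O_{2j-1}$ and $O_{2j}h_i'$. The singleton bound applies.

The same Chebyshev and union bounds show that the algorithm fails with probability at least $0.99$ when $N<t_{\lfloor J/2\rfloor}$. Every epoch takes at least one round, which gives the term $\zeta\Delta/\varepsilon^2$. The family from Lemma 5 gives the term involving $\Lambda$ as before. The cases $J\le1$ are again covered by $t_{\rm cov}$. ∎
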